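\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\title{Asymptotic expansion of the Poincar\'{e} constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U_n$ be the normalised sum of $n$ IID isotropic random vectors with finite
Poincar\'{e} constant $R$. We expand the Poincar\'{e} constant of $U_n$ to all
orders. For every $n$ and $k$ it lies within $(CkR/n)^k$ of the largest
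eigenvalue of a matrix polynomial of degree less than $k$ in $1/n$, whose
coefficients are determined by the cumulants. The constant $C$ is absolute, so
the bound is free of the dimension, and it is optimal up to the value of $C$.
We deduce the exact rate of convergence and the leading constant for every
non-normal isotropic law with finite $R$. No assumption on Fisher information
is needed, and the expansion extends to isotropic sums of independent vectors
with different laws.
\end{abstract}

\section{Introduction and results}

One way to measure progress in the Central Limit Theorem is to ask how nearly
a sum satisfies the Poincar\'{e} inequality of its normal limit.

\begin{definition}
The Poincar\'{e} constant $R_Y$ of a random vector $Y$ in $\re^d$ is the least
number such that
$$ \var g(Y) \leq R_Y \, \ep |\nabla g(Y)|^2 $$
for all smooth compactly supported $g$. If there is none, $R_Y = \infty$.
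\end{definition}

We use the following standard facts, which go back to Borovkov and Utev
(1984). We have $R_{aY+b} = a^2 R_Y$, and $R_{X+Y} \leq R_X + R_Y$ for
independent $X$ and $Y$. If $R_Y$ is finite then $\ep e^{c|Y|} < \infty$ for
some $c>0$. A cut-off then extends the inequality to the class $\DD$ of smooth
functions which, together with all their derivatives, grow at most
polynomially. In particular $\cov(Y) \leq R_Y I$. For a real variable with a
density, allowing all absolutely continuous $g$ gives the same constant.

Call $Y$ isotropic if it has mean zero and covariance $I$. In this case
$R_Y \geq 1$, and the standard normal has $R_Y = 1$. Let $U_n$ be the sum of
$n$ independent copies of an isotropic $X$, divided by $\sqrt{n}$, and suppose
that $R = R_X$ is finite.

For $d=1$, Utev (1992) showed that $R_{U_n} \rightarrow 1$. The main theorem of
Johnson (2003) asserts that $R_{U_n} - 1 \leq C/n$ when $X$ also has finite
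Fisher information, with $C$ depending on that information and on $R$.
Courtade (2020) pointed out that the argument given there yields the order
$1/\log n$. He proved this logarithmic rate in every dimension without Fisher
information, showed that $R_{U_n}$ is non-increasing, and described $1/n$ as
the natural conjecture.

More is known for other distances from normality. Under a Poincar\'{e}
inequality, relative entropy (if finite) decays like $1/n$: see Johnson and
Barron (2004), Artstein, Ball, Barthe and Naor (2004), and for a dimension-free
bound Maitre (2026). Fathi (2018) obtained faster rates in several distances
when further moments agree with those of the normal. Bobkov, Chistyakov and
G\"{o}tze (2013, 2014) gave Edgeworth-type expansions of relative entropy and
Fisher information.

Our main result is an expansion of the Poincar\'{e} constant itself, with a
remainder controlled simultaneously in the order, the sample size, the
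dimension and the law. Write $\kappa_r(Y)$ for the $r$th cumulant tensor, that
is, the $r$th derivative of $\log \ep e^{t \cdot Y}$ at $t=0$. For $r \geq 3$,
give the entries of $\kappa_r$ the weight $r-2$. Tensors carry the Euclidean
(Hilbert--Schmidt) norm, while matrices and other linear maps carry the
operator norm.

\begin{theorem} \label{thm:main}
There is an absolute constant $C$, and for each $d$ there are symmetric
$d \times d$ matrices $Q_1, Q_2, \ldots$, the entries of $Q_j$ being fixed
polynomials in the cumulants, homogeneous of weight $2j$, with the following
property. Let $X_1, \ldots, X_n$ be independent mean zero vectors in $\re^d$
with $R_{X_i} \leq \eta^2 < \infty$ for all $i$, whose sum $S$ is isotropic.
Then for every $k \geq 1$ we have $\|Q_k(S)\| \leq (Ck\eta^2)^k$ and
\begin{equation} \label{eq:main}
\Big| R_S - \lambda_{\max}\Big( I + \sum_{j=1}^{k-1} Q_j(S) \Big) \Big|
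\leq (Ck\eta^2)^k .
\end{equation}
In particular, if $X$ is isotropic and $R_X \leq R < \infty$, then for all
$n, k \geq 1$:
\begin{equation} \label{eq:iid}
\Big| R_{U_n} - \lambda_{\max}\Big( I + \sum_{j=1}^{k-1} \frac{Q_j(X)}{n^j}
\Big) \Big| \leq \Big( \frac{CkR}{n} \Big)^k .
\end{equation}
\end{theorem}
\begin{proof} This is given in Section \ref{sec:main}. \end{proof}

The first case, $k=1$, reads $R_{U_n} - 1 \leq CR/n$, which contains Johnson's
statement and Courtade's conjecture. The order $k$ may also grow with $n$. If
$n \geq eCR$, then taking $k = \lfloor n/(eCR) \rfloor$ determines $R_{U_n}$
from finitely many cumulants with error at most $e^{-k}$, which is
exponentially small in $n/R$.

The $Q_j$ are produced by a finite recursion. Identifying the first one that
does not vanish gives the exact rate of convergence for each law. Below,
$\kappa_m v$ is the tensor of order $m-1$ obtained by contracting $\kappa_m$
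with a vector $v$.

\begin{theorem} \label{thm:rate}
Let $X$ be isotropic and not normal, with $R = R_X$ finite. Let $m \geq 3$ be
the least order for which $\kappa_m = \kappa_m(X) \neq 0$. Then for all $n$,
with $C$ an absolute constant:
$$ \left| R_{U_n} - 1 - \frac{\max_{|v|=1} \|\kappa_m v\|^2}
{(m-2)\,(m-1)! \; n^{m-2}} \right| \leq \Big( \frac{CmR}{n} \Big)^{m-1}. $$
If $d=1$ then moreover
$$ \left| R_{U_n} - 1 - \frac{\kappa_3^2}{2n} - \frac{1}{n^2} \Big(
\frac{\kappa_4^2}{12} + \frac{\kappa_3^2 \kappa_4}{4} - \frac{\kappa_3^4}{2}
\Big) \right| \leq \Big( \frac{CR}{n} \Big)^3 . $$
\end{theorem}
\begin{proof} This is given in Section \ref{sec:coef}. \end{proof}

Thus $1/n$ is the true order precisely when the third cumulant is non-zero.

\begin{example}
For $X$ uniform on $[-\sqrt{3}, \sqrt{3}]$, which has infinite Fisher
information, $\kappa_3 = 0$ and $\kappa_4 = -6/5$, so
$R_{U_n} = 1 + 3/(25n^2) + O(n^{-3})$. For a centred standard exponential,
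$\kappa_3 = 2$ and $\kappa_4 = 6$, so $R_{U_n} = 1 + 2/n + 1/n^2 + O(n^{-3})$.
This agrees with the exact value $(1+1/n)^2$ for gamma laws (see Barthe and
Wolff (2009)).
\end{example}

The dependence of the bound (\ref{eq:iid}) on $k$, $R$ and $n$ cannot be
improved, even on the line.

\begin{theorem} \label{thm:sharp}
Let $d=1$ and $R \geq 5$. For each $k \geq 1$ there is an isotropic $X$ with
$R_X \leq R$ such that
$$ \lim_{n \rightarrow \infty} n^k \Big| R_{U_n} - 1 - \sum_{j=1}^{k-1}
\frac{Q_j(X)}{n^j} \Big| \geq (ckR)^k, $$
where $c>0$ is absolute. There is also an isotropic $X$ with $R_X \leq R$ for
which $\sum_j Q_j(X)/n^j$ diverges for every $n$.
\end{theorem}
\begin{proof} This is given in Section \ref{sec:coef}. \end{proof}

The difficulty in Theorem \ref{thm:main} is that $R_S$ is a supremum over all
test functions, including those living far in the tails or oscillating
rapidly, about which an Edgeworth expansion says little. Sections
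\ref{sec:hoef} and \ref{sec:poly} show that, when paired with polynomials of
low degree, any test function can be replaced by a polynomial at very small
cost. Section \ref{sec:formal} solves the eigenvalue problem on polynomials as
a formal series, and Section \ref{sec:main} combines the two.

Several of the tools are borrowed. The orthogonal decomposition in Section
\ref{sec:hoef} is due to Hoeffding (1948) and Efron and Stein (1981), and was
applied to information inequalities for sums by Madiman and Barron (2007).
Appell polynomials are central to the recent work on the
Kannan--Lov\'{a}sz--Simonovits conjecture by Song and Zhang (2026), Bizeul,
Klartag and Lehec (2026), and Balasubramanian and Kasiviswanathan (2026). The
last of these papers contains the splitting (\ref{eq:split}) and the
description of Appell polynomials as iterated centred primitives. The
integration operator involved is dual to the Stein kernel construction of
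Courtade, Fathi and Pananjady (2019). The recursion (\ref{eq:rs}) is
Rayleigh--Schr\"{o}dinger perturbation theory, for which see Kato (1966).

\section{Hoeffding components of a function of the sum} \label{sec:hoef}

In Sections \ref{sec:hoef}--\ref{sec:main}, the $X_i$, $S$ and $\eta$ are as in
Theorem \ref{thm:main}. We write $V = \re^d$ and
$\|\phi\|_2^2 = \ep |\phi(S)|^2$, and $C$ denotes absolute constants which may
change from line to line. All tensor products are Hilbert tensor products. A
map acting on some of the factors of a tensor keeps its name, and its norm is
unchanged. This is why the dimension never enters.

Let $H_m$ be the space of mean zero functions in $L^2(X_m)$, let
$H = \bigoplus_m H_m$, and let $P_m$ be the projection of $H$ onto $H_m$.
Define $\iota_m : V \rightarrow H_m$ by $(\iota_m v)(x) = v \cdot x$. Since $S$
is isotropic, $\iota = \sum_m \iota_m : V \rightarrow H$ is an isometry. Its
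adjoint $\pi$ satisfies
$$ \pi \iota = I, \qquad \|\pi\| = 1, \qquad
\|\pi P_m\| = \|\iota_m\| \leq \eta . $$
For $\phi \in \DD$ with $\ep \nabla \phi(X_m) = 0$, put
$J_m \nabla \phi = \phi - \ep \phi(X_m)$. The Poincar\'{e} inequality for $X_m$
shows that this is well defined and has norm at most $\eta$. Extend it by
continuity, and by zero on the orthogonal complement, to
$J_m : H_m \otimes V \rightarrow H_m$. For any $\phi \in \DD$, subtracting a
linear function gives
\begin{equation} \label{eq:split}
\phi - \ep \phi(X_m) = \iota_m \ep \nabla \phi(X_m)
+ J_m \big( \nabla \phi - \ep \nabla \phi(X_m) \big).
\end{equation}
Let $J = \bigoplus_m J_m : H \otimes V \rightarrow H$, so that
$\|J\| \leq \eta$.

With $\ep_m$ denoting integration over $X_m$, the Hoeffding components
$$ \phi_A = \prod_{m \in A} (1 - \ep_m) \prod_{m \notin A} \ep_m \, \phi(S)
\in \bigotimes_{m \in A} H_m, \qquad A \subseteq \{1, \ldots, n\}, $$
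are orthogonal and sum to $\phi(S)$. We collect those with $|A| = j$ into a
symmetric tensor $[\phi]_j \in H^{\otimes j}$. Its component in
$H_{m_1} \otimes \cdots \otimes H_{m_j}$ is $\phi_{\{m_1, \ldots, m_j\}}$ if the
indices are distinct, and zero otherwise. Tensor-valued $\phi$ are treated
entry by entry. Then $[\phi]_0 = \ep \phi(S)$,
\begin{equation} \label{eq:pars}
\ep \ip{\phi(S)}{\psi(S)} = \sum_{j \geq 0} \frac{\ip{[\phi]_j}{[\psi]_j}}{j!},
\end{equation}
and $[\phi]_j = 0$ if $\phi$ is a polynomial of degree less than $j$.

Apply (\ref{eq:split}) to $\phi(S)$ as a function of $X_m$, and then project in
the other variables. For $m \notin A$ this gives
$\phi_{A \cup \{m\}} = \iota_m (\nabla \phi)_A +
J_m (\nabla \phi)_{A \cup \{m\}}$. Equivalently,
\begin{equation} \label{eq:key}
[\phi]_{j+1} = \chi \, \iota [\nabla \phi]_j + J [\nabla \phi]_{j+1}.
\end{equation}
Here $\iota$ turns the factor $V$ created by $\nabla$ into the $(j+1)$th factor
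$H$, the map $J$ acts on the $(j+1)$th factor $H$ together with that factor
$V$, and $\chi$ is the orthogonal projection which deletes components with a
repeated index.

\begin{lemma} \label{lem:gap}
For $h \in \DD$:
$$ \sqrt{\var h(S)} \leq \sqrt{ \frac{|\ep \nabla h(S)|^2 +
\|\nabla h\|_2^2}{2} } + \eta \|\nabla h\|_2 . $$
In particular $1 \leq R_S \leq (1+\eta)^2$.
\end{lemma}
\begin{proof}
By (\ref{eq:pars}), (\ref{eq:key}) and Minkowski's inequality,
$$ \sqrt{\var h(S)} \leq \Big( \sum_{j \geq 0}
\frac{\|[\nabla h]_j\|^2}{(j+1)!} \Big)^{1/2} + \eta \Big( \sum_{j \geq 1}
\frac{\|[\nabla h]_j\|^2}{j!} \Big)^{1/2}. $$
Now use $(j+1)! \geq 2\, j!$ for $j \geq 1$, and (\ref{eq:pars}) again.
\end{proof}

The next lemma is the main estimate. It says that the low components of $h$ and
of its derivatives are controlled, up to a high power of $\eta$, by the
symmetric tensors
$$ \gamma_l(h) = \pi^{\otimes l} [h]_l \in V^{\otimes l}. $$

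\begin{lemma} \label{lem:max}
Let $\theta = 16 \eta$, and let $K \geq 1$ be an integer with
$\theta \sqrt{K} \leq 1$. Let $r_0, a_0 \geq 0$ be integers such that
$\nu_0 = r_0 + a_0$ lies in $[1,K]$, and put $a^* = \max(a_0, 1)$. Then for
$h \in \DD$:
\begin{multline*}
\|[\nabla^{a_0} h]_{r_0}\| \leq 4^K \max \Big\{
\max_{\nu_0 \leq l \leq K} \theta^{l - \nu_0} \|\gamma_l(h)\|, \\
\theta^{K+1-\nu_0} \max_{1 \leq a \leq a^*} \|[\nabla^a h]_{K+1-a}\| \Big\}.
\end{multline*}
\end{lemma}
\begin{proof}
Let $b(i,r,a) = \|\pi^{\otimes i} [\nabla^a h]_{i+r}\|$, where $\pi$ acts on $i$
of the $i+r$ factors $H$. By symmetry it does not matter which.

Fix $a \geq 1$, and put $j = i+r$ and $\xi = [\nabla^a h]_j$. Write $P_m^{(l)}$
for $P_m$ acting on the $l$th factor. Since $\xi$ has no component with a
repeated index,
$$ (1-\chi) \iota \xi = \sum_{l=1}^{j} \sum_m P_m^{(l)} \iota_m \xi . $$
Apply $\pi$ to the first $i$ factors. Terms with different $m$ remain
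orthogonal, because of the $(j+1)$th factor. The terms with $l > i$ together
have norm at most $\eta \sqrt{r}\, b(i,r,a)$, since each component of
$\pi^{\otimes i} \xi$ is retained by $\sum_{l>i} P_m^{(l)}$ for exactly $r$
values of $m$. For each $l \leq i$, the sum over $m$ has norm at most
$\eta^2 b(i-1,r+1,a)$, since $\|\iota_m\| \leq \eta$ and
$\|\pi P_m y\| \leq \eta \|P_m y\|$.

Hence, by (\ref{eq:key}) with $\phi = \nabla^{a-1} h$, the tensors
$\pi^{\otimes i} [\nabla^{a-1} h]_{j+1}$ and $\iota \pi^{\otimes i} \xi$ differ
in norm by at most
$$ e = \eta \, b(i,r+1,a) + \eta \sqrt{r} \, b(i,r,a)
+ i \eta^2 b(i-1,r+1,a), $$
where the last term is absent if $i=0$. We compare the two tensors first as
they stand, and then after applying $\pi$ to the $(j+1)$th factor. This gives
\begin{equation} \label{eq:two}
b(i,r+1,a-1) \leq b(i,r,a) + e, \qquad b(i,r,a) \leq b(i+1,r,a-1) + e.
\end{equation}

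Write $\nu = i+r+a$. Consider the finite set of non-negative triples with
$\nu_0 \leq \nu \leq K+1$ and $a \leq a^*$, omitting those with $\nu = K+1$ and
$a=0$. Let $\Omega$ be the maximum over this set of
$$ \omega(i,r,a) = \theta^{\nu} \, 2^{-2r-a} \, b(i,r,a). $$
Take a triple in the set with $\nu \leq K$ and $a \geq 1$. All triples
occurring in $e$ and in (\ref{eq:two}) are then in the set, and
$$ \theta^{\nu} 2^{-2r-a} e \leq \Big( \frac{4\eta}{\theta} + \eta \sqrt{K}
+ 4K\eta^2 \Big) \Omega \leq \Big( \frac14 + \frac1{16} + \frac1{64} \Big)
\Omega \leq \frac{\Omega}{3}. $$
So (\ref{eq:two}) yields
$$ 2\,\omega(i,r+1,a-1) \leq \Omega + \Omega/3, \qquad
\omega(i,r,a) \leq \Omega/2 + \Omega/3. $$
Suppose $\Omega > 0$. The second inequality shows that the maximum is not
attained where $\nu \leq K$ and $a \geq 1$. The first, with $a=1$, shows that
it is not attained where $\nu \leq K$, $a=0$ and $r \geq 1$. It is therefore
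attained at some $(l,0,0)$ with $l \leq K$, where
$\omega = \theta^l \|\gamma_l(h)\|$, or at a triple with $\nu = K+1$, where
$\omega \leq \theta^{K+1} \|[\nabla^a h]_{K+1-a}\|$. Finally,
$b(0,r_0,a_0) \leq 4^K \theta^{-\nu_0} \Omega$.
\end{proof}

\section{Reduction to polynomial test functions} \label{sec:poly}

Inner products of polynomials in $S$ are generated by
$$ \Phi(s,t) = \log \frac{\ep e^{(s+t) \cdot S}}
{\ep e^{s \cdot S} \, \ep e^{t \cdot S}}
= \sum_{p,q \geq 1} \ip{s^{\otimes p}}{\Phi_{pq} t^{\otimes q}}, $$
where $\Phi_{pq}$ is $\kappa_{p+q}(S)/(p!\,q!)$, regarded as a map
$V^{\otimes q} \rightarrow V^{\otimes p}$. Thus $\Phi_{11} = I$. Recall that
an integer $p \geq 1$ has $2^{p-1}$ compositions, that is, representations as
an ordered sum of positive integers.

\begin{lemma} \label{lem:cum}
In operator norm, $\|\Phi_{pq}\| \leq (2\eta)^{p+q-2}$.
\end{lemma}
\begin{proof}
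Fix $m$ and expand $e^{s \cdot x}/\ep e^{s \cdot X_m} = 1 + \sum_{p \geq 1}
a_p(x;s)$, with $a_p$ homogeneous of degree $p$ in $s$. Each $a_p$ is a
polynomial in $x$ with $\ep a_p(X_m;s) = 0$. Also $a_1 = \iota_m s$ and
$\nabla a_{p+1} = a_p s$. Hence $a_p = A_p s^{\otimes p}$, where
$A_1 = \iota_m$ and $A_{p+1} = J_m (A_p \otimes I)$. For a composition
${\bf p} = (p_1, \ldots, p_l)$ of $p$, the map
$A_{\bf p} = A_{p_1} \otimes \cdots \otimes A_{p_l}$ therefore satisfies
$\|A_{\bf p} \alpha\| \leq \eta^{p-1} \|\iota_m \alpha\|$, with $\iota_m$
acting on the first factor of $\alpha \in V^{\otimes p}$.

By independence $\Phi$ is a sum over $m$, the $m$th term being
$$ \log \Big( 1 + \sum_{p,q \geq 1}
\ip{A_p s^{\otimes p}}{A_q t^{\otimes q}} \Big). $$
Its part of bidegree $(p,q)$ is the sum of
$(-1)^{l-1} l^{-1} \ip{A_{\bf p} s^{\otimes p}}{A_{\bf q} t^{\otimes q}}$ over
pairs of compositions of $p$ and $q$ having a common length $l$. Tensor powers
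span the symmetric tensors, so for symmetric $\alpha$ and $\beta$:
$$ |\ip{\alpha}{\Phi_{pq} \beta}| \leq (2\eta)^{p+q-2} \sum_m
\|\iota_m \alpha\| \, \|\iota_m \beta\|
\leq (2\eta)^{p+q-2} \|\alpha\| \, \|\beta\|. $$
This suffices, since $\kappa_{p+q}$ is symmetric.
\end{proof}

Introduce a bookkeeping variable $\epsilon$, and for polynomials $u,w$ in
$z \in V$ define
$$ \Phi_\epsilon(s,t) = \sum_{p,q \geq 1} \epsilon^{p+q-2}
\ip{s^{\otimes p}}{\Phi_{pq} t^{\otimes q}}, \qquad
\ip{u}{w}_\epsilon = u(\partial_s) w(\partial_t) e^{\Phi_\epsilon(s,t)}
\Big|_{s=t=0}. $$
For tensor-valued polynomials we sum over entries. This symmetric bilinear form
is a polynomial in $\epsilon$, and $\ip{1}{w}_\epsilon = w(0)$.

At $\epsilon = 0$ it is the Fischer (or Bargmann--Fock) inner product, whose
norm we write as
$$ \|u\|^2 = \ip{u}{u}_0 = \sum_{p \geq 0} \frac{\|\nabla^p u(0)\|^2}{p!}. $$
For this inner product, homogeneous polynomials of different degrees are
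orthogonal, and the adjoint of $\nabla$ is $w \mapsto z \cdot w$. The operator
$N = z \cdot \nabla$ multiplies the part of degree $p$ by $p$. Hence
\begin{equation} \label{eq:fock}
\begin{aligned}
\|\nabla u\| &\leq \sqrt{K} \|u\| && \mbox{if } \deg u \leq K, \\
\|z \cdot w\| &\leq \sqrt{K} \|w\| && \mbox{if } \deg w \leq K-1.
\end{aligned}
\end{equation}

At $\epsilon = 1$ we recover the inner product of $L^2(S)$. Indeed, the Appell
map
$$ (Wu)(x) = u(\partial_s) \frac{e^{s \cdot x}}{\ep e^{s \cdot S}}
\Big|_{s=0} $$
preserves degree, fixes linear functions, commutes with $\nabla$, and satisfies
$$ \ep \, Wu(S) = u(0), \qquad \ep \, Wu(S) \, Ww(S) = \ip{u}{w}_1 . $$

\begin{lemma} \label{lem:gram}
If $u$ and $w$ have degree at most $K$, the coefficient of $\epsilon^m$ in
$\ip{u}{w}_\epsilon$ has modulus at most
$4^K (2\eta\sqrt{K})^m \|u\| \|w\|$. If also $\eta \sqrt{K} \leq 1/4$, then
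$\|Wu\|_2 \leq 2^{K+1} \|u\|$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz it is enough to treat scalar polynomials. Expand the
exponential. Besides $u(0)w(0)$, there is one term for each pair of
compositions, of a common length $l$, of integers $p,q \leq K$, namely
$$ \frac{\epsilon^m}{l!} \ip{\nabla^p u(0)}{(\Phi_{p_1 q_1} \otimes \cdots
\otimes \Phi_{p_l q_l}) \nabla^q w(0)}, \qquad m = p+q-2l. $$
There are at most $4^K$ terms in all. By Lemma \ref{lem:cum}, the coefficient
displayed is at most $(2\eta)^m (\sqrt{p!\,q!}/l!) \|u\| \|w\|$ in modulus, and
$\sqrt{p!\,q!}/l! \leq K^{m/2}$. Summing over $m$ gives the last claim.
\end{proof}

\begin{proposition} \label{prop:poly}
Suppose $16 \eta \sqrt{K} \leq 1$. For each $h \in \DD$ there is a polynomial
$u$ of degree at most $K$, with $u(0) = 0$ and $\|u\| \leq C^K \|\nabla h\|_2$,
such that $g = h - Wu$ satisfies
$$ |\cov(g(S), f(S))| + |\ep \nabla g(S) \cdot \nabla f(S)|
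\leq C^K (\eta \sqrt{K})^{K+1-D} \|\nabla h\|_2 \|\nabla f\|_2 $$
whenever $f$ is a polynomial of degree at most $D$ and $1 \leq D \leq K$.
\end{proposition}
\begin{proof}
Let $\deg u \leq K$ and $u(0) = 0$. Then $[\nabla^a Wu]_{K+1-a} = 0$ for
$1 \leq a \leq K$, and $[\nabla^p Wu]_0 = \nabla^p u(0)$. So Lemma
\ref{lem:max}, with $r_0 = 0$ and $a_0 = p$, gives
\begin{equation} \label{eq:inj}
\|\nabla^p u(0)\| \leq 4^K \max_{p \leq l \leq K} \theta^{l-p}
\|\gamma_l(Wu)\|, \qquad 1 \leq p \leq K.
\end{equation}
The linear map $u \mapsto (\gamma_1(Wu), \ldots, \gamma_K(Wu))$ is thus
injective. It takes values in the space of sequences of symmetric tensors of
orders $1, \ldots, K$, which has the same dimension as its domain, so it is
onto. Choose $u$ with $\gamma_l(Wu) = \gamma_l(h)$ for $1 \leq l \leq K$.

Lemma \ref{lem:gap} gives $R_S \leq 4$, so
$\|\gamma_l(h)\| \leq 2 \sqrt{l!} \, \|\nabla h\|_2$ by (\ref{eq:pars}). Since
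$\theta^{l-p} \sqrt{l!/p!} \leq 1$, inequality (\ref{eq:inj}) implies
$\|u\| \leq 2 \sqrt{K} \, 4^K \|\nabla h\|_2$. By Lemma \ref{lem:gram} and
(\ref{eq:fock}), it follows that $\|\nabla g\|_2 \leq C^K \|\nabla h\|_2$.

Now apply Lemma \ref{lem:max} to $g$, for which $\gamma_1, \ldots, \gamma_K$
vanish. For $a \in \{0,1\}$ and $1 \leq r+a \leq D$:
$$ \frac{\|[\nabla^a g]_r\|}{\sqrt{r!}} \leq 4^K \theta^{K+1-r-a}
\sqrt{\frac{K!}{r!}} \, \|\nabla g\|_2
\leq 4^K (\theta \sqrt{K})^{K+1-D} \|\nabla g\|_2, $$
where we used $K!/r! \leq K^{K+1-r-a}$. Since $\deg f \leq D$, these are the
only components of $g$ and $\nabla g$ which contribute when the two pairings
are expanded by (\ref{eq:pars}). Cauchy--Schwarz and
$\var f(S) \leq 4 \|\nabla f\|_2^2$ complete the proof.
\end{proof}

\section{The formal eigenvalue problem} \label{sec:formal}

In this section, identities involving $\epsilon$ are identities of formal power
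series, and polynomials carry the norm $\|\cdot\|$. We first construct the
operator associated with the form $\ip{\nabla u}{\nabla w}_\epsilon$.

\begin{lemma} \label{lem:L}
There is a series $L = N + \sum_{m \geq 1} \epsilon^m L_m$ of linear operators
on polynomials such that
$\ip{\nabla u}{\nabla w}_\epsilon = \ip{u}{Lw}_\epsilon$ for all $u,w$. The
operator $L_m$ shifts degrees by amounts in $\{-m, -m+2, \ldots, m\}$, and for
$m \geq 1$:
$$ \|L_m u\| \leq (C \eta \sqrt{K})^m \|Nu\| \qquad
\mbox{if } \deg u + m \leq K. $$
\end{lemma}
\begin{proof}
Let $w$ be a $V$-valued polynomial. By definition,
$$ \ip{u}{z \cdot w}_\epsilon = \sum_i u(\partial_s) w_i(\partial_t)
\big( (\partial_{t_i} \Phi_\epsilon) e^{\Phi_\epsilon} \big) \Big|_{s=t=0}. $$
In such an expression, a factor $s_j$ in front of $e^{\Phi_\epsilon}$ has the
effect of replacing $u$ by $\partial_j u$, and similarly for $t_j$ and $w$.
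Therefore
\begin{equation} \label{eq:parts}
\ip{u}{z \cdot w}_\epsilon = \ip{\nabla u}{w}_\epsilon + \sum_{p+q \geq 3}
q \, \epsilon^{p+q-2} \ip{\nabla^p u}{\Phi_{pq} \nabla^{q-1} w}_\epsilon,
\end{equation}
where here and below $p,q \geq 1$. Define a series $B = \sum_m \epsilon^m B_m$
of maps from $V$-valued to scalar polynomials by
\begin{equation} \label{eq:B}
Bw = z \cdot w - \sum_{p+q \geq 3} q \, \epsilon^{p+q-2}
B^p \Phi_{pq} \nabla^{q-1} w .
\end{equation}
Here $B^p$ removes the $p$ tensor indices one at a time. Every term of the sum
carries a positive power of $\epsilon$, so (\ref{eq:B}) determines each $B_m$
from its predecessors.

We claim that $\ip{\nabla u}{w}_\epsilon = \ip{u}{Bw}_\epsilon$. Suppose this
holds modulo $\epsilon^m$ for all $u,w$, as it trivially does for $m=0$. Using
it $p$ times in each term of the sum in (\ref{eq:parts}), and comparing with
(\ref{eq:B}), shows that it holds modulo $\epsilon^{m+1}$. This proves the
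claim, and we set $L = B \nabla$. Induction in (\ref{eq:B}) also shows that
$B_m$ shifts degrees by amounts in $\{1-m, 3-m, \ldots, 1+m\}$, because $p-q$
has modulus at most $p+q-2$ and the same parity.

Let $c(y) = \sum_m c_m y^m$ be the formal solution of
$$ c = 1 + \sum_{p+q \geq 3} q (2y)^{p+q-2} c^p . $$
The right side is analytic near $(y,c) = (0,1)$ and identically $1$ at $y=0$.
By the implicit function theorem, $c_m \leq C^m$. Induction on $m$ gives
$$ \|B_m w\| \leq c_m \eta^m K^{(m+1)/2} \|w\| \qquad
\mbox{if } \deg w + m + 1 \leq K. $$
Indeed, the case $m=0$ is (\ref{eq:fock}). For $m \geq 1$, a typical term of
$-B_m w$ is $q B_{m_1} \cdots B_{m_p} \Phi_{pq} \nabla^{q-1} w$, where
$\sum_i (m_i + 1) + (q-1) = m+1$. The degree condition therefore holds at each
stage. By Lemma \ref{lem:cum} and (\ref{eq:fock}), this term has norm at most
$q \, 2^{p+q-2} c_{m_1} \cdots c_{m_p} \eta^m K^{(m+1)/2} \|w\|$, and these
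bounds add up to the one required.

If $u_j$ is homogeneous of degree $j \geq 1$ and $j+m \leq K$, we deduce that
$$ \|L_m u_j\| \leq c_m \eta^m (j+m)^{(m+1)/2} \sqrt{j} \, \|u_j\|
\leq c_m \sqrt{m+1} \, (\eta \sqrt{K})^m j \|u_j\|, $$
since $j+m \leq j(m+1)$. For general $u$, each degree in $L_m u$ receives
contributions from at most $m+1$ homogeneous parts of $u$. So
$\|L_m u\| \leq (m+1) c_m (\eta \sqrt{K})^m \|Nu\|$.
\end{proof}

Call a series $\sum_m \epsilon^m T_m$ of linear maps {\em tame} if
$\|T_0\| \leq 1$ and $\|T_m\| \leq (C \eta \sqrt{m})^m$ for $m \geq 1$, with $C$
absolute. A product of two tame series is tame. If $T$ is a tame series of
matrices with $T_0 = I$, then $T^{-1}$ and $T^{\pm 1/2}$, defined by the
binomial series, are tame. This is because the binomial coefficients involved
have modulus at most $1$, and $m$ has $2^{m-1}$ compositions.

\begin{proposition} \label{prop:formal}
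There are tame series $G$ and $M$ such that
\begin{equation} \label{eq:eig}
\ip{u}{Gv}_\epsilon = \ip{\nabla u}{\nabla GMv}_\epsilon
\end{equation}
for all polynomials $u$ and all $v \in V$. Here $G_m$ maps $V$ into the
polynomials of degree at most $m+1$, and $G_0 v = v \cdot z$. The $M_m$ are
symmetric matrices, with $M_0 = I$ and $M_m = 0$ for odd $m$. The entries of
$M_m$ are polynomials in the cumulants of $S$, homogeneous of weight $m$, and
these polynomials depend only on $d$ and $m$.
\end{proposition}
\begin{proof}
We first solve $LF = F\Lambda$, where $F_0 v = v \cdot z$, $\Lambda_0 = I$, and
for $m \geq 1$ the polynomial $F_m v$ has no constant or linear term. The
equation at order $m$ is
\begin{equation} \label{eq:rs}
(N-1) F_m - F_0 \Lambda_m = Y_m, \qquad
Y_m = - \sum_{l=1}^{m} L_l F_{m-l} + \sum_{l=1}^{m-1} F_{m-l} \Lambda_l .
\end{equation}
Since $(Lw)(0) = \ip{1}{Lw}_\epsilon = 0$, the polynomial $Y_m v$ has no
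constant term. Its linear part determines $\Lambda_m v$, and the rest
determines $F_m v$. Thus $\|\Lambda_m\| \leq \|Y_m\|$ and
$\|F_m\| \leq \|N F_m\| \leq 2 \|Y_m\|$. By induction, the degrees occurring in
$Y_m v$ and $F_m v$ are at most $m+1$ and have the parity of $m+1$. In
particular $\Lambda_m = 0$ for odd $m$.

Fix $K$, and for $1 \leq m < K$ put $y_m = \|Y_m\|/(C\eta\sqrt{K})^m$, with $C$
as in Lemma \ref{lem:L}. That lemma gives
$$ y_m \leq 1 + 2 \sum_{l=1}^{m-1} y_{m-l} (1 + y_l). $$
So $y_m$ is at most the $m$th Taylor coefficient of the solution $y(x)$,
analytic and vanishing at $0$, of $y = (1+2y)x/(1-x) + 2y^2$. Hence
$y_m \leq C^m$. Taking $K = m+1$ shows that $F$ and $\Lambda$ are tame.

Define a series $\Gamma$ of symmetric matrices by
$v' \cdot \Gamma v = \ip{Fv'}{Fv}_\epsilon$, so that $\Gamma_0 = I$. Lemma
\ref{lem:gram}, applied to the $m$th coefficient with $K = m+1$, shows that
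$\Gamma$ is tame. The coefficient of $\epsilon^i$ in
$\ip{\cdot}{\cdot}_\epsilon$ pairs only degrees whose sum has the parity of
$i$, so $\Gamma$ is even in $\epsilon$. Also $\Gamma \Lambda$ is symmetric,
since $v' \cdot \Gamma \Lambda v = \ip{\nabla Fv'}{\nabla Fv}_\epsilon$. Now set
$$ G = F \Gamma^{-1/2}, \qquad M = \Gamma^{1/2} \Lambda^{-1} \Gamma^{-1/2}
= \Gamma^{1/2} (\Gamma \Lambda)^{-1} \Gamma^{1/2}. $$
Both are tame, $M$ is symmetric and even, and $LGM = G$, which gives
(\ref{eq:eig}). Every coefficient has been obtained from the cumulants by
polynomial operations, and $\kappa_r$ always appears multiplied by
$\epsilon^{r-2}$. This proves the last assertion.
\end{proof}

\section{Expansion of the Poincar\'{e} constant} \label{sec:main}

\begin{proof}{\bf of Theorem \ref{thm:main}}
Define $Q_j = M_{2j}$. The bound on $\|Q_j(S)\|$ is the tameness of $M$. Since
$\kappa_r(U_n) = n^{-(r-2)/2} \kappa_r(X)$, we have $Q_j(U_n) = Q_j(X)/n^j$,
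so (\ref{eq:iid}) is the case $\eta^2 = R/n$ of (\ref{eq:main}).

To prove (\ref{eq:main}), put $K = 4k$ and $\delta = \eta \sqrt{K}$. Suppose
first that $\delta \leq \delta_0$, where $\delta_0 \leq 1/16$ is a sufficiently
small absolute constant.

{\em Approximate eigenfunctions.} Let $\hat{G}(\epsilon)$ and
$\hat{M}(\epsilon)$ consist of the terms of $G$ and $M$ of order less than
$2k$. Their $m$th coefficients have norm at most $(C\delta)^m$. Put
$$ T = \hat{M}(1) = I + \sum_{j=1}^{k-1} Q_j(S), \qquad
f_v = W \hat{G}(1) v, $$
so that $f_v$ is a polynomial of degree at most $2k$.

Let $\mathcal{H}$ be the closure in $L^2$ of $\{\nabla h(S) : h \in \DD\}$.
Define $\Psi, \Psi_0 : V \rightarrow \mathcal{H}$ by $\Psi v = \nabla f_v(S)$
and $\Psi_0 v = v$. Then $\Psi_0$ is an isometry, and its adjoint is the
expectation. Applying Lemma \ref{lem:gram} and (\ref{eq:fock}) to each
$G_m v$, with $m+1$ in place of $K$, we find for $\delta_0$ small that
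\begin{equation} \label{eq:close}
\|\Psi - \Psi_0\| \leq \sum_{m=1}^{2k-1} 2^{m+2} \sqrt{m+1} \, (C\delta)^m
\leq \frac14, \qquad \|T\| \leq 2 .
\end{equation}

{\em The residual.} For $h \in \DD$ and $v \in V$, let
$$ \mathcal{E}(h,v) = \cov(h(S), f_v(S))
- \ep \nabla h(S) \cdot \nabla f_{Tv}(S). $$
Write $h = Wu + g$ as in Proposition \ref{prop:poly}. That proposition with
$D = 2k$, together with (\ref{eq:close}), gives
$$ |\mathcal{E}(g,v)| \leq C^K \delta^{2k+1} \|\nabla h\|_2 |v|. $$
On the other hand, $\mathcal{E}(Wu,v)$ is the value at $\epsilon = 1$ of the
polynomial
$$ \ip{u}{\hat{G}(\epsilon) v}_\epsilon
- \ip{\nabla u}{\nabla \hat{G}(\epsilon) \hat{M}(\epsilon) v}_\epsilon . $$
By (\ref{eq:eig}), its coefficients of order less than $2k$ vanish. By Lemma
\ref{lem:gram} and (\ref{eq:fock}), its $m$th coefficient is a sum of at most
$2(m+1)^2$ terms, each bounded by $K 4^K (C\delta)^m \|u\| |v|$. We sum over
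$m \geq 2k$ and use $\|u\| \leq C^K \|\nabla h\|_2$. Since $K = 4k$, the two
estimates combine to give
\begin{equation} \label{eq:resid}
|\mathcal{E}(h,v)| \leq \zeta \, \|\nabla h\|_2 |v|, \qquad
\zeta = (C\delta)^{2k}.
\end{equation}

{\em The top of the spectrum.} Since $R_S$ is finite, there is a bounded
non-negative self-adjoint operator $\mathcal{A}$ on $\mathcal{H}$ with
$\ip{\nabla h}{\mathcal{A} \nabla f} = \cov(h(S), f(S))$, and
$\|\mathcal{A}\| = R_S$. Inequality (\ref{eq:resid}) says that
$\|\mathcal{A} \Psi - \Psi T\| \leq \zeta$.

Let $\lambda = \lambda_{\max}(T)$, with unit eigenvector $v$. Then
$\|(\mathcal{A} - \lambda) \Psi v\| \leq \zeta$ and $\|\Psi v\| \geq 1/2$, so
$R_S \geq \lambda - 2\zeta$.

For the opposite bound, choose $h_i \in \DD$ with $\|\nabla h_i\|_2 = 1$ and
$\var h_i(S) \rightarrow R_S$, and put $\xi_i = \nabla h_i(S)$. As
$0 \leq \mathcal{A} \leq R_S$, we have
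$(R_S - \mathcal{A}) \xi_i \rightarrow 0$. Since $R_S \geq 1$ and
$\eta \leq 1/16$, Lemma \ref{lem:gap} gives
$$ \liminf_i |\Psi_0^* \xi_i|^2 \geq 2(1-\eta)^2 - 1 > (3/4)^2. $$
By (\ref{eq:close}), $|\Psi^* \xi_i| \geq 1/2$ for large $i$. Moreover
$$ (R_S - T) \Psi^* \xi_i = \Psi^* (R_S - \mathcal{A}) \xi_i
+ (\mathcal{A} \Psi - \Psi T)^* \xi_i $$
has norm at most $\zeta + o(1)$. If $R_S > \lambda$, the left side has norm at
least $(R_S - \lambda)/2$. Hence $|R_S - \lambda| \leq 2\zeta$, which is
(\ref{eq:main}) because $\delta^2 = 4k\eta^2$.

{\em The remaining range.} We always have $R_S - 1 \leq C\eta^2$. This follows
from the case $k=1$ above if $2\eta \leq \delta_0$, and from Lemma
\ref{lem:gap} otherwise. So the left side of (\ref{eq:main}) is at most
$C\eta^2 + \sum_{j=1}^{k-1} (Ck\eta^2)^j$. If $\delta > \delta_0$, then
$k\eta^2 > \delta_0^2/4$, and this quantity is at most $(Ck\eta^2)^k$ after
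increasing $C$.
\end{proof}

\section{Exact rates and optimality of the remainder} \label{sec:coef}

The identities of Section \ref{sec:formal} are algebraic, so we may regard the
entries of the symmetric tensors $\kappa_3, \kappa_4, \ldots$ as
indeterminates. Write $O(\kappa^a)$ for an expression in which every monomial
contains at least $a$ such factors.

\begin{lemma} \label{lem:quad}
For $j \geq 1$ and $v \in V$:
$$ v \cdot Q_j v = \frac{\|\kappa_{j+2} v\|^2}{j \, (j+1)!} + O(\kappa^3). $$
\end{lemma}
\begin{proof}
Write $Fv = v \cdot z + \phi_v$. Then $\phi_v = O(\kappa)$, and $\phi_v$ has no
constant or linear term. We also have
$\ip{\cdot}{\cdot}_\epsilon = \ip{\cdot}{\cdot}_0 + O(\kappa)$, and directly
from the definition,
$$ \ip{v \cdot z}{u}_\epsilon = \ip{v \cdot z + \psi_v}{u}_0, \qquad
\psi_v(z) = \sum_{p \geq 2} \frac{\epsilon^{p-1}}{p!}
\ip{\kappa_{p+1} v}{z^{\otimes p}}. $$
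The equation $LF = F\Lambda$ means that
\begin{equation} \label{eq:weak}
\ip{u}{Fv}_\epsilon = \ip{\nabla u}{\nabla F \Lambda^{-1} v}_\epsilon .
\end{equation}
Taking $u = v' \cdot z$ gives
$v' \cdot \Lambda^{-1} v = v' \cdot v + \ip{\psi_{v'}}{\phi_v}_0$, so
$\Lambda^{-1} = I + O(\kappa^2)$. Taking instead any $u$ without constant or
linear term gives
$\ip{u}{\psi_v + \phi_v}_0 = \ip{u}{N\phi_v}_0 + O(\kappa^2)$. Hence
$\phi_v = (N-1)^{-1} \psi_v + O(\kappa^2)$, and
$$ v \cdot \Lambda^{-1} v = |v|^2 + \sum_{p \geq 2} \epsilon^{2(p-1)}
\frac{\|\kappa_{p+1} v\|^2}{(p-1) \, p!} + O(\kappa^3). $$
Finally $M = \Lambda^{-1} + O(\kappa^3)$, because $\Gamma = I + O(\kappa)$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:rate}}
The order $m$ exists because $X$ is not normal and its moment generating
function is finite near $0$. A monomial with at least three factors which does
not vanish at $X$ has weight at least $3(m-2)$, so it cannot occur in $Q_j$ for
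$j \leq m-2$. By Lemma \ref{lem:quad}, $Q_j(X) = 0$ for $j < m-2$, and
$$ v \cdot Q_{m-2}(X) v = \frac{\|\kappa_m v\|^2}{(m-2)\,(m-1)!}. $$
The first claim is now (\ref{eq:iid}) with $k = m-1$.

For the second, let $d=1$. Then $F$ is a scalar series and $M = \Lambda^{-1}$.
By parity, $F = w + O(\epsilon^3)$, where
$w = z + \epsilon \alpha z^2/2 + \epsilon^2 \beta z^3/6$ for some $\alpha$ and
$\beta$. The quantity $g_{pq} = \ip{z^p/p!}{z^q/q!}_\epsilon$ is the
coefficient of $s^p t^q$ in $e^{\Phi_\epsilon}$, so
\begin{gather*}
g_{11} = 1, \qquad g_{12} = \frac{\epsilon \kappa_3}{2}, \qquad
g_{13} = \frac{\epsilon^2 \kappa_4}{6}, \qquad
g_{22} = \frac12 + \frac{\epsilon^2 \kappa_4}{4}, \\
g_{23} = \frac{\epsilon \kappa_3}{2} + O(\epsilon^3), \qquad
g_{33} = \frac16 + O(\epsilon^2).
\end{gather*}
Equation (\ref{eq:weak}) with $u = z^2/2$ gives
$\kappa_3/2 + \alpha/2 = \alpha$, and with $u = z^3/6$ it gives
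$\kappa_4/6 + \beta/6 = \beta/2$. So $\alpha = \kappa_3$ and
$\beta = \kappa_4/2$. The bilinear form
$\ip{u_1}{u_2}_\epsilon - M \ip{u_1'}{u_2'}_\epsilon$ vanishes when either
argument is $F$, so its value at $(w,w)$ is $O(\epsilon^6)$. Thus, modulo
$\epsilon^6$,
$$ M = \frac{\ip{w}{w}_\epsilon}{\ip{w'}{w'}_\epsilon}
= \frac{1 + \frac32 \kappa_3^2 \epsilon^2 + \big( \frac5{24} \kappa_4^2
+ \frac34 \kappa_3^2 \kappa_4 \big) \epsilon^4}
{1 + \kappa_3^2 \epsilon^2 + \big( \frac18 \kappa_4^2
+ \frac12 \kappa_3^2 \kappa_4 \big) \epsilon^4}. $$
This gives $Q_1 = \kappa_3^2/2$ and
$Q_2 = \kappa_4^2/12 + \kappa_3^2 \kappa_4/4 - \kappa_3^4/2$. Now use
(\ref{eq:iid}) with $k=3$.
\end{proof}

For optimality we need two classical inequalities (see Borwein and Erd\'{e}lyi
(1995), Chapter 5). Let $P$ be a real polynomial of degree at most $D$, and let
$\|P\|_\infty$ be its maximum modulus on $[0,1]$. Markov's inequality states
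that $\|P'\|_\infty \leq 2D^2 \|P\|_\infty$. Remez's inequality implies that
$\|P\|_\infty \leq (4/|E|)^D \sup_E |P|$ for any $E \subseteq [0,1]$ of
Lebesgue measure $|E| > 0$.

\begin{proof}{\bf of Theorem \ref{thm:sharp}}
By (\ref{eq:iid}) with $k+1$ in place of $k$, the limit exists and equals
$|Q_k(X)|$.

Let $Y_a$ have the gamma density $p(x)$ proportional to $x^{a-1} e^{-x}$ on
$(0,\infty)$, where $0 < a \leq 1$, and let $Y_0 = 0$. Since
$\pr(Y_a > x) \leq p(x)$, any $g \in \DD$ with $g(0) = 0$ satisfies
$$ \ep g(Y_a)^2 = \int_0^\infty 2 g(x) g'(x) \pr(Y_a > x) \, dx
\leq 2 \, \ep |g(Y_a) g'(Y_a)|. $$
By Cauchy--Schwarz, $R_{Y_a} \leq 4$. Put $\ell = \sqrt{R/5} \geq 1$, take an
independent standard normal $Z$, and for $0 \leq t \leq 1$ define
$$ X^{(t)} = \sqrt{1-t} \, Z + \ell \big( Y_{t/\ell^2} - t/\ell^2 \big). $$
This variable is isotropic, its Poincar\'{e} constant is at most
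$1 + 4\ell^2 \leq R$, and $\kappa_r(X^{(t)}) = t \, (r-1)! \, \ell^{r-2}$ for
$r \geq 3$.

By homogeneity, $Q_k(X^{(t)}) = \ell^{2k} P_k(t)$ for a polynomial $P_k$ of
degree at most $2k$. Lemma \ref{lem:quad} gives
$P_k''(0) = 2 (k+1)!/k \geq 2 \, k!$. Applying Markov's inequality twice,
$$ \|P_k\|_\infty \geq \frac{2\,k!}{(8k^2)^2} = \frac{k!}{32 k^4}. $$
So for some $t$ we have
$|Q_k(X^{(t)})| \geq (R/5)^k k!/(32k^4) \geq (ckR)^k$.

By Remez's inequality, the set
$E_k = \{ t \in [0,1] : |P_k(t)| \leq 8^{-2k} \|P_k\|_\infty \}$ has measure at
most $1/2$. The set of $t$ lying in all but finitely many $E_k$ therefore also
has measure at most $1/2$. For any other $t$,
$$ |Q_k(X^{(t)})| \geq \Big( \frac{R}{320} \Big)^k \frac{k!}{32 k^4} $$
for infinitely many $k$. The terms $Q_k(X^{(t)})/n^k$ are then unbounded for
every $n$.
\end{proof}

\end{document}
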